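\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Reconstructing diluted patterns from the topology of immune networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the spin-glass model of the adaptive immune system, $B$ diluted patterns generate Hebbian couplings among $H$ helper clones, and two helpers are linked when their coupling is not zero. We ask whether this graph, stripped of weights and signs, still determines the patterns. We take independent symmetric ternary entries, a fixed dilution $0<d<1$, and $B\to\infty$. If $B=o(H^{2/3}(\ln H)^{1/3})$, we prove that with probability tending to one all entries can be recovered, up to the relabelling and sign symmetries of the model. If $B$ exceeds an explicit multiple of $(H\ln H)^{2/3}$ and $\ln B=o(H)$, every method fails. Thus, for loads $B\sim H^\gamma$ with $\gamma>0$, the topology determines the patterns exactly when $\gamma\le2/3$. The main step is a rigidity theorem for correspondences between ternary strings that have regular marginals and preserve almost all orthogonal pairs. The result is information-theoretic, and a factor $(\ln H)^{1/3}$ separates the two bounds.
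\end{abstract}

\maketitle

\section{Introduction}

The adaptive immune system has to answer many threats at once, and statistical mechanics offers a simple picture of how it may do so. In the model of Agliari, Barra, Bartolucci, Galluzzi, Guerra and Moauro \cite{source}, $H$ clones of helper T cells send eliciting or suppressive signals to $B$ clones of B cells, and a fraction $d$ of the possible channels is absent. Integrating out the B cells leaves a Hopfield network of helpers whose patterns have blank entries. The blanks allow several patterns to be retrieved together \cite{source,prl}.

Ref.~\cite{source} also looks at this network as a graph. It computes the probability that a coupling vanishes, studies connectivity, and stresses that the graph differs from one obtained by cutting bonds at random. The structure that appears as $d\to1$ was explored further in \cite{medium}. At fixed dilution and large $B$, however, the graph looks featureless. It is complete except for a fraction of order $B^{-1/2}$ of the pairs, for which the signals happen to cancel.

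Here we ask how much these cancellations remember: \emph{can the stored patterns be read from the bare graph?} For fixed $0<d<1$ and $B\sim H^\gamma$, we show that the answer changes at $\gamma=2/3$. For $0<\gamma\le2/3$ the graph determines, with high probability, every entry of every pattern up to the unavoidable symmetries. It therefore determines the whole thermodynamics of the sample. For $\gamma>2/3$ no estimate based on the graph is even correlated with the patterns.

To our knowledge this question has not been studied, although several neighbouring ones have. Kueng and Tropp \cite{kueng} recover $O(\sqrt H)$ binary factors from the full weighted matrix. Chen, Song, Tao and Zhang \cite{chen} recover a sparse $0/1$ matrix from the zeros of its Gram matrix. There a zero means that two supports are disjoint, whereas our strings share a positive fraction of their supports. For random geometric graphs, whose links mark large inner products, Li and Schramm \cite{li} estimate the inner products spectrally, and Mao and Zhang \cite{mao} give the entropic converse. Our negative result is a count of the same kind.

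The positive result needs different tools. The graph contains no noise independent of the patterns, so the usual union bound over competing pattern sets is not available. Instead we take two replicas with the same graph and decouple their clones by pinning, an idea from \cite{montanari,rt}. This produces a correspondence between ternary strings that nearly preserves orthogonality. Uhlhorn's theorem \cite{uhlhorn} says that, in dimension at least three, a bijection of rays preserving orthogonality in both directions comes from an isometry. We prove a discrete counterpart that tolerates errors and applies to correspondences carried by a fraction $e^{-o(B)}$ of the strings. Earlier stability results of this type \cite{aaronson,cuesta} start from a linear map, or from a map that preserves all distances or all transition probabilities, at least approximately.

The paper is organized as follows. Sec.~\ref{sec:model} recalls the model and states the result, and Sec.~\ref{sec:converse} proves the negative part. Sec.~\ref{sec:replicas} reduces the positive part to the rigidity theorem, which is proved in Sec.~\ref{sec:rigidity}. Sec.~\ref{sec:summary} discusses what remains open. The technical estimates are collected in the appendices.

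\section{The model: What the topology can and cannot fix}\label{sec:model}

Fix $d\in(0,1)$ and put $q=1-d$. The entries $\xi_i^\mu$, with $i\le H$ and $\mu\le B$, are independent. Each equals $0$ with probability $d$ and $\pm1$ with probability $q/2$ each, so its entropy is
\[
s=-d\ln d-q\ln(q/2).
\]
Helper $i$ carries the string $\xi_i=(\xi_i^1,\dots,\xi_i^B)\in\Omega=\{-1,0,1\}^B$, whose law we call $P$. The helper activities $h_i=\pm1$ have Hamiltonian
\[
\tilde{\mathcal H}(h;\xi)=-\frac1{2H}\sum_{i,j}J_{ij}h_ih_j,\qquad J_{ij}=\xi_i\cdot\xi_j .
\]
The graph $G$ joins $i\ne j$ when $J_{ij}\neq0$. Otherwise we call the pair \emph{silent}, and we write $N(i)$ for the set of silent partners of $i$. By the local limit theorem for a lazy random walk,
\begin{equation}\label{eq:p}
p=\Prob(J_{12}=0)=\frac{1+o(1)}{q\sqrt{2\pi B}} .
\end{equation}

The graph does not change if patterns are relabelled or reversed, or if a string is reversed. Accordingly, for $\xi,\zeta\in\Omega^H$ we write $\xi\simeq\zeta$ if there is a signed permutation matrix $\Pi$ with $\xi_i=\pm\Pi\zeta_i$ for all $i$, where the sign may depend on $i$. An \emph{estimator} is any map $G\mapsto\hat\xi\in\Omega^H$; it may use $B$ and $d$.

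\begin{theorem}\label{thm:main}
Fix $0<d<1$ and let $H,B\to\infty$.

(i) If $B=o\big(H^{2/3}(\ln H)^{1/3}\big)$, there is an estimator with $\Prob(\hat\xi\simeq\xi)\to1$.

(ii) Suppose $\ln B=o(H)$, and set
\[
B_*=\left(\frac{H\ln H}{6\sqrt{2\pi}\,q\,s}\right)^{2/3}.
\]
If $\liminf B/B_*>1$, every estimator has $\Prob(\hat\xi\simeq\xi)\to0$. If $B/B_*\to\infty$, every estimator satisfies
\[
\max_{\zeta\simeq\hat\xi}\frac1{HB}\sum_i\zeta_i\cdot\xi_i\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

In case (i) the graph fixes the couplings up to the gauge transformation $h_i\to\pm h_i$. Hence it fixes the frustration of every loop and the partition function at every noise level. Dilution is essential here, since for $d=0$ and odd $B$ the graph is complete. Discreteness matters too. When $B\gg H^{2/3}$, which (i) allows, a clone has only about $Hp=o(B)$ silent partners, so there are far fewer equations $J_{ij}=0$ than unknown entries.

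Throughout, $c$ and $C$ are positive constants that depend only on $d$, and estimates are meant for large $B$. We write $|\cdot|$ for the Euclidean norm of a vector, $S$ for entropy, $I$ for mutual information and $D$ for relative entropy. Inequalities between laws are pointwise.

\section{Too many patterns: An entropy obstruction}\label{sec:converse}

We first prove Theorem~\ref{thm:main}(ii). The number of silent pairs has mean $\binom H2p$. Disjoint pairs are independent, and $\Prob(J_{12}=J_{13}=0)\le Cp^2$ by conditioning on $\xi_1$. The variance is therefore at most $H^2p+CH^3p^2$. For fixed $\epsilon>0$, Chebyshev's inequality shows that with probability $1-O(1/H)$ there are at most
\[
L=(1+\epsilon)H^2p/2+H
\]
silent pairs. At most $p^{-L}(1+p)^{\binom H2}$ graphs have this property.

Given an estimator, let $\mathcal L$ be the union of the equivalence classes of its values on these graphs. A class has at most $2^{H+B}B!=e^{o(HB)}$ elements. Using Eq.~(\ref{eq:p}),
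\[
\frac{\ln|\mathcal L|}{sHB}\le(1+\epsilon+o(1))\,\frac{H\ln B}{4\sqrt{2\pi}\,qs\,B^{3/2}}+o(1).
\]
The fraction on the right decreases with $B$, and tends to $\lambda^{-3/2}$ when $B\sim\lambda B_*$.

By the law of large numbers, with probability tending to one $\xi$ takes a value of probability at most $e^{-(1-\epsilon)sHB}$. If $\liminf B/B_*>1$ and $\epsilon$ is small, it follows that $\Prob(\xi\in\mathcal L)\to0$. This is the first claim.

If $B/B_*\to\infty$, then $|\mathcal L|=e^{o(HB)}$. For fixed $\zeta$, Hoeffding's inequality gives $\Prob(\sum_i\zeta_i\cdot\xi_i>\delta HB)\le e^{-\delta^2HB/2}$. A union bound over $\mathcal L$ proves the second claim.

\section{Two replicas with the same topology}\label{sec:replicas}

We now turn to Theorem~\ref{thm:main}(i). Until the last paragraph of this section we assume
\begin{equation}\label{eq:range}
H\le B^4,\qquad B^3=o(H^2\ln B).
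\end{equation}
When $H\le B^4$, the second condition follows from the hypothesis of the theorem.

\subsection{Notes about a single clone}

One string is easily identified when the strings of its silent partners are known. The following statement is proved in Appendix~\ref{app:single}.

\begin{lemma}\label{lem:single}
Assume (\ref{eq:range}). There is an integer $k_*=O(B^{3/2}/\ln B)$ such that, with probability $1-O(B^{-10})$, the following hold for all $i$.

(a) $\xi_i\ne0$, $|N(i)|\le CH/\sqrt B$, and $|N(i)\cap N(j)|\le CH/B$ for all $j\neq i$.

(b) Every $y\in\Omega\setminus\{0,\pm\xi_i\}$ has $y\cdot\xi_j\neq0$ for at least $cH/\sqrt B$ indices $j\in N(i)$, at least one of which satisfies $j\le k_*$.
\end{lemma}

Let $G_{\le k}$ be the graph induced on the first $k$ clones. On the event of the lemma, $\xi_{\le k}=(\xi_1,\dots,\xi_k)$ can be decoded from $G_{\le k}$, the first $k_*$ strings, and one sign per string. Fano's inequality gives, for all $k\le H$,
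\begin{equation}\label{eq:Psi}
S(\xi_{\le k}\mid G_{\le k})\le\Psi:=k_*B\ln3+H\ln2+1 .
\end{equation}
By (\ref{eq:range}),
\begin{equation}\label{eq:Psismall}
\Psi=o(H^2/\sqrt B),\qquad \Psi=o(HB).
\end{equation}
This still leaves room for a huge number of competitors, in which all the strings change together. The rest of the proof excludes them.

\subsection{Decoupling the clones}

Call a sequence of laws $\rho$ on $\Omega$, with $B\to\infty$, \emph{regular} if
\begin{itemize}
\item[(R1)] $\rho\le e^{o(B)}P$;
\item[(R2)] $\sup_{|w|=1}\E_\rho(w\cdot x)^2\le q+o(1)$;
\item[(R3)] $\sup_A|\rho(A)-P(A)|\to0$, where $A$ ranges over intersections of two closed affine half-spaces.
\end{itemize}
Conditioning on an event of probability $1-o(1)$ preserves these properties.

We write $z=(x,y)$ and $z'=(x',y')$ for points of $\Omega^2$. Let $\Delta$ be the set of pairs $(z,z')$ for which exactly one of $x\cdot x'$ and $y\cdot y'$ vanishes.

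\begin{theorem}[Rigidity]\label{thm:rigid}
Fix $0<d<1$. Let $\nu$ be a sequence of laws on $\Omega^2$ whose two marginals are regular, and suppose that $\nu^{\otimes2}(\Delta)=o(B^{-1/2})$. Then there are signed permutation matrices $\Pi$ such that $\nu(x=\pm\Pi y)\to1$.
\end{theorem}

We postpone the proof to Sec.~\ref{sec:rigidity} and show how such a $\nu$ arises. Given $G$, draw a replica $\zeta$ from the conditional law of $\xi$, independently of $\xi$. The two replicas have the same law and the same graph, and the pairs $z_i=(\xi_i,\zeta_i)$ are exchangeable. Since $G_{\le k}$ is a function of $\xi_{\le k}$, Eq.~(\ref{eq:Psi}) gives $S(\zeta_{\le k}\mid\xi_{\le k})\le\Psi$. Thus
\[
kBs\le S(z_{\le k})\le kBs+\Psi .
\]
By exchangeability the increments $u_k=S(z_{k+1}\mid z_{\le k})$ are non-increasing. Comparing $u_k$ with the averages of the earlier and of the later increments, we find
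\[
Bs-\frac{\Psi}{H-k}\le u_k\le Bs+\frac\Psi k .
\]
By (\ref{eq:Psismall}) we can choose $k_0=o(H)$ with $\Psi/k_0^2=o(B^{-1/2})$. Some $k\in[k_0,2k_0)$ then satisfies
\begin{equation}\label{eq:pin}
I(z_{k+1};z_{k+2}\mid z_{\le k})=u_k-u_{k+1}\le2\Psi/k_0^2=o(B^{-1/2}).
\end{equation}
Fix this $k$. Let $\nu$ be the random conditional law of $z_{k+1}$ given $z_{\le k}$, and let $\rho$ be its first marginal. The second marginal is treated symmetrically.

\emph{Orthogonality.} The conditional joint law of $(z_{k+1},z_{k+2})$ gives no mass to $\Delta$. Its relative entropy with respect to $\nu^{\otimes2}$ is therefore at least $-\ln(1-\nu^{\otimes2}(\Delta))\ge\nu^{\otimes2}(\Delta)$. By (\ref{eq:pin}), $\E\,\nu^{\otimes2}(\Delta)=o(B^{-1/2})$.

\emph{Entropy.} The strings $\xi_i$ are independent, so
\[
(H-k)\,\E D(\rho\|P)=\sum_{i>k}I(\xi_i;z_{\le k})\le I(\xi_{>k};z_{\le k})=I(\xi_{>k};\zeta_{\le k}\mid\xi_{\le k})\le\Psi .
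\]
Hence $\E D(\rho\|P)=o(B)$.

\emph{Projections.} By exchangeability, $\rho$ is the conditional expectation of the empirical law of $\xi_{k+1},\dots,\xi_H$. For $n\ge B$ independent samples from $P$, the empirical second-moment matrix differs from $q$ times the identity by at most $C\sqrt{B/n}$ in expected operator norm. The expected discrepancy in (R3) obeys the same bound, because that class of sets has VC dimension $O(B)$. These are Theorems 4.7.1 and 8.3.23 of \cite{vershynin}. By Jensen's inequality both bounds pass to $\rho$, and they tend to zero.

There is thus a deterministic $\epsilon\to0$, with $\epsilon^2B\ge1$, such that with probability $1-o(1)$ the quantities $\sqrt B\,\nu^{\otimes2}(\Delta)$, $D(\rho\|P)/B$ and the errors in (R2) and (R3) are all at most $\epsilon^2$, for both marginals. Since $\E_\rho\ln_+(\rho/P)\le D(\rho\|P)+1$, the set $\{\rho>e^{\epsilon B}P\}$ then has $\rho$-mass at most $2\epsilon$. Conditioning both strings to avoid their exceptional sets gives (R1) as well.

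Apply Theorem~\ref{thm:rigid} to the worst such $\nu$ at each size. We obtain a matrix $\Pi$, depending on $z_{\le k}$, with $\E\,\nu(x=\pm\Pi y)\to1$. Since $k=o(H)$, the set of mismatched clones satisfies
\begin{equation}\label{eq:U}
U=\{i:\xi_i\neq\pm\Pi\zeta_i\},\qquad \E|U|=o(H).
\end{equation}

\subsection{From most clones to all clones}

Work on the event that Lemma~\ref{lem:single} holds for $\xi$ and that no $\zeta_i$ is zero. If $i\in U$, the string $\Pi\zeta_i$ lies outside $\{0,\pm\xi_i\}$, and it is orthogonal to $\xi_j$ for every $j\in N(i)\setminus U$. Part (b) of the lemma gives $|N(i)\cap U|\ge cH/\sqrt B$. Counting paths of length two and using part (a),
\[
|U|\frac{c^2H^2}B\le\sum_j|N(j)\cap U|^2=\sum_{i,i'\in U}|N(i)\cap N(i')|\le C|U|\frac H{\sqrt B}+C|U|^2\frac HB .
\]
So $U$ is either empty or has size at least a constant times $H$. By (\ref{eq:U}), $\Prob(\zeta\simeq\xi)\to1$. The estimator that returns a member of the most probable class given $G$ does at least as well as $\zeta$. This proves Theorem~\ref{thm:main}(i) under (\ref{eq:range}).

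If $H>B^4$, we first reconstruct the first $B^4$ strings in this way. Appendix~\ref{app:single} shows that, for all $x,y\in\Omega$ with $x\ne\pm y$,
\begin{equation}\label{eq:sep}
P\big(x'\text{ is orthogonal to exactly one of }x,y\big)\ge cB^{-2}.
\end{equation}
With probability at least $1-9^Be^{-cB^2}$, the first $B^4$ strings therefore separate all such pairs. Every remaining string is then determined up to sign by its links to them.

\section{Rigidity of orthogonality}\label{sec:rigidity}

We now prove Theorem~\ref{thm:rigid}. The idea is to probe $\nu$ with a cloud of strings $x$ of mean $a$. The probability that a member of the cloud is orthogonal to $x'$ is a Gaussian function of $a\cdot x'$. The partner cloud of strings $y$, of mean $b$, must give the same probability, so $|a\cdot x'|\approx|b\cdot y'|$. Varying the cloud makes $x$ approximately linear in $y$, up to sign. Discreteness then makes the relation exact.

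\subsection{Tools}

Lemmas \ref{lem:reg}--\ref{lem:round} are proved in Appendices \ref{app:local} and \ref{app:round}. Let $\phi_v$ be the centred Gaussian density of variance $v$.

\begin{lemma}\label{lem:reg}
Let $x$ have a regular law $\rho$.

(a) Uniformly in $w$, we have $\E(w\cdot x)^2=(q+o(1))|w|^2$. For each fixed $M>0$, uniformly in $w$ and in the event $A$,
\[
\E[(w\cdot x)^2;A]\le\big(M\Prob(A)+3/M+o(1)\big)|w|^2 .
\]

(b) There is $c_0=c_0(d)>0$ such that $\rho(|w\cdot x|\ge c_0|w|)\ge2c_0$ for all $w$.

(c) If $a_0,a\in[-1,1]^B$ and their Gram matrix divided by $B$ tends to $\Gamma$, then $(a_0\cdot x,a\cdot x)/\sqrt B$ tends in law to a centred Gaussian vector of covariance $q\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:fourier}
For each $\epsilon\in(0,1)$ there is $\kappa>0$ such that, for all laws $\rho,\rho'\le e^{\kappa B}P$ and all $|\theta|\le\pi$,
\[
\E_{x'\sim\rho'}\big|\E_{x\sim\rho}\,e^{i\theta x\cdot x'}\big|\le e^{-(1-\epsilon)q^2B\theta^2/2}+e^{-\kappa B}.
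\]
\end{lemma}

Integrating over $\theta$ and using Eq.~(\ref{eq:p}), we get
\begin{equation}\label{eq:rect}
(\rho\otimes\rho')(x\cdot x'=0)\le(1+o(1))\,p\qquad\text{if }\rho,\rho'\le e^{o(B)}P .
\end{equation}
For large subsets of the binary cube, a bound $O(B^{-1/2})$ and a related Fourier estimate are due to Rao and Yehudayoff \cite{rao}, following Chakrabarti and Regev \cite{cr}. We shall need the sharp constant in (\ref{eq:rect}). Let $\kappa_0$ be the value of $\kappa$ for $\epsilon=1/2$.

\begin{lemma}\label{lem:profile}
Let $\rho'$ be regular. Let $\rho\le e^{\kappa_0B}P$ have mean $a$ and a covariance matrix of bounded operator norm. Suppose that $|a|^2/B\to\tau$ and that $|x|^2/B\to q$ in $\rho$-probability. Then $v=q(q-\tau)$ is positive, and
\[
\E_{x'\sim\rho'}\Big|\sqrt B\,\rho(x\cdot x'=0)-\phi_v\big(a\cdot x'/\sqrt B\big)\Big|\longrightarrow0 .
\]
\end{lemma}

\begin{lemma}\label{lem:tilt}
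For every law $\eta_0$ on $\Omega^2$ and every $\Lambda>0$, there is a law $\eta\le e^{4B/\Lambda}\eta_0$ whose covariance matrix has operator norm at most $\Lambda$.
\end{lemma}

For a sign function $\sigma:\Omega^2\to\{\pm1\}$, define the non-negative quadratic form
\[
Q_\sigma(a)=\min_{w\in\mathbb R^B}\E_\nu\big(\sigma\,a\cdot x-w\cdot y\big)^2 .
\]
It measures the failure of $\sigma x$ to be linear in $y$. By (R2), $Q_\sigma(a)\le|a|^2$. Its trace is $\sum_\mu Q_\sigma(\mathbf e_\mu)$, where the $\mathbf e_\mu$ are the coordinate vectors.

\begin{lemma}\label{lem:round}
If both marginals of $\nu$ are regular, then uniformly in $\sigma$,
\[
\min_\Pi\E_\nu|\sigma x-\Pi y|^2=O(\tr Q_\sigma),
\]
where $\Pi$ ranges over signed permutation matrices.
\end{lemma}

The hypotheses and the conclusion of Theorem~\ref{thm:rigid} are unaffected by conditioning $\nu$ on an event of probability $1-o(1)$. By (R1) with Hoeffding's inequality, and by Markov's inequality, we may therefore assume that uniformly over $z$ in the support of $\nu$,
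\begin{equation}\label{eq:support}
|x|^2/B\to q,\qquad|y|^2/B\to q,\qquad \nu\{z':(z,z')\in\Delta\}=o(B^{-1/2}).
\end{equation}

\subsection{Comparing two clouds}

Fix $\Lambda$. Call $(a,b)$ a \emph{centre} if it is the mean of a law $\eta\le e^{\kappa_0B/2}\nu$ whose covariance has norm at most $\Lambda$. Let $(a_0,b_0)$ and $(a,b)$ be centres, let $\vartheta$ be the angle between $a_0$ and $a$, and put
\[
\sigma=\sgn(a_0\cdot x)\,\sgn(b_0\cdot y),\qquad\sgn(0)=1 .
\]
We claim that for fixed $\delta>0$, uniformly over centres with $|a_0|^2,|a|^2\ge\delta B$,
\begin{equation}\label{eq:cubic}
Q_\sigma(a)\le16\,\vartheta^3|a|^2+o(B).
\end{equation}

It suffices to check this along subsequences on which the Gram matrices divided by $B$ converge and, under $\nu$,
\[
(a_0\cdot x,\;a\cdot x,\;b_0\cdot y,\;b\cdot y)/\sqrt B\longrightarrow(X_0,X,Y_0,Y)\quad\text{in law.}
\]
By Lemma~\ref{lem:reg}(c), each of the pairs $(X_0,X)$ and $(Y_0,Y)$ is centred Gaussian.

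Let $\eta$ be a law defining the centre $(a,b)$. By (\ref{eq:support}),
\[
\E_{z'\sim\nu}\big|\eta(x\cdot x'=0)-\eta(y\cdot y'=0)\big|\le(\eta\otimes\nu)(\Delta)=o(B^{-1/2}).
\]
Lemma~\ref{lem:profile} applies to both marginals of $\eta$. It gives $\phi_v(X)=\phi_{v'}(Y)$ almost surely, for some $v,v'>0$. The essential suprema of the two sides are $\phi_v(0)$ and $\phi_{v'}(0)$. Hence $v=v'$ and $|X|=|Y|$. Likewise $|X_0|=|Y_0|$.

The identity $\E X_0^2X^2=\E X_0^2\,\E X^2+2(\E X_0X)^2$ now shows that $\E X_0X=\pm\E Y_0Y$. After replacing $b$ and $Y$ by their negatives if necessary, the two Gaussian pairs have the same law. Write
\[
\sgn(X_0)X=|X|-2|X|\mathbf 1_{\{X_0X<0\}},
\]
and similarly for $Y$. Using $|X|=|Y|$ and then polar coordinates,
\[
\E\big(\sgn(X_0)X-\sgn(Y_0)Y\big)^2\le16\,\E[X^2;X_0X<0]
=\frac{32}\pi\,\E X^2\int_0^{\vartheta_\infty}\sin^2u\,du\le16\,\vartheta_\infty^3\,\E X^2,
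\]
where $\vartheta_\infty=\lim\vartheta$. The variables $X_0$ and $Y_0$ are almost surely non-zero, and Lemma~\ref{lem:reg}(a) gives uniform integrability. The left side is therefore the limit of $B^{-1}\E_\nu(\sigma\,a\cdot x-b\cdot y)^2$. This proves (\ref{eq:cubic}).

\subsection{An approximate symmetry}

The bound (\ref{eq:cubic}) is cubic in the angle, while $Q_\sigma$ is quadratic. We exploit this by moving the centre slightly in a random direction.

We use Pinsker's inequality in the following form. If $P'$ is a product law and $\rho\le e^KP'$, then their one-coordinate marginals satisfy
\begin{equation}\label{eq:pinsker}
\sum_\mu\|\rho_\mu-P'_\mu\|_1^2\le2\sum_\mu D(\rho_\mu\|P'_\mu)\le2K .
\end{equation}

Fix a small $t>0$, and set $\Lambda=t^{-4}$ and $T=\{1,\dots,\lfloor tB\rfloor\}$. Let $x_T$ be $x$ with the entries outside $T$ replaced by zero. Choose a string $\omega_0$ with
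\[
|\omega_0|^2\ge qtB/2,\qquad\nu(x_T=\omega_0)\ge B^{-1}P(x_T=\omega_0).
\]
It exists because, under $\nu$, the string $x_T$ violates the first condition with probability $o(1)$ by (R1), and the second with probability at most $1/B$.

Draw $x^*$ from the first marginal of $\nu(\cdot\mid x_T=\omega_0)$. Independently, enlarge $T$ to $T'$ by adding each other index with probability $t^3$, and put $\omega=x^*_{T'}$. With probability $1-o(1)$,
\begin{equation}\label{eq:heavy}
|T'\setminus T|\le2t^3B,\qquad\nu(x_{T'}=\omega)\ge B^{-2}P(x_{T'}=\omega).
\end{equation}
Indeed, for fixed $T'$, the extensions of $\omega_0$ that violate the second condition have total $\nu$-mass at most $B^{-1}\nu(x_T=\omega_0)$.

When (\ref{eq:heavy}) holds, apply Lemma~\ref{lem:tilt} to $\nu(\cdot\mid x_{T'}=\omega)$. The resulting law is at most $e^{CtB}\nu$, so for small $t$ its mean $(a,b)$ is a centre. By (R1), its first marginal is at most $e^{4t^4B+o(B)}P(\cdot\mid x_{T'}=\omega)$. The latter conditional law is a product law with mean $\omega$, so (\ref{eq:pinsker}) gives
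\[
|a-\omega|^2\le9t^4B .
\]
In the same way we obtain a centre $(a_0,b_0)$ with $|a_0-\omega_0|^2\le9t^4B$. This centre and its sign function $\sigma$ do not depend on $x^*$ or $T'$.

Both $|a|^2$ and $|a_0|^2$ lie between $ctB$ and $CtB$, and $|a-a_0|^2\le Ct^3B$. Hence $\vartheta\le Ct$, and (\ref{eq:cubic}) gives
\[
Q_\sigma(\omega)\le2Q_\sigma(a)+2|a-\omega|^2\le Ct^4B .
\]
When (\ref{eq:heavy}) fails we still have $Q_\sigma(\omega)\le B$. Thus $\E Q_\sigma(\omega)\le Ct^4B$ for large $B$.

On the other hand, averaging first over $T'$ and keeping only the variance term,
\[
\E Q_\sigma(\omega)\ge t^3(1-t^3)\sum_{\mu\notin T}Q_\sigma(\mathbf e_\mu)\,\E(x^*_\mu)^2 .
\]
The law of $x^*$ is at most $e^{o(B)}P(\cdot\mid x_T=\omega_0)$. So $\sum_{\mu\notin T}|\E(x^*_\mu)^2-q|=o(B)$ by (\ref{eq:pinsker}). Since $Q_\sigma(\mathbf e_\mu)\le1$ and $|T|\le tB$, we conclude that $\tr Q_\sigma\le CtB$ for large $B$.

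As $t$ is arbitrarily small, $\min_\sigma\tr Q_\sigma=o(B)$. Lemma~\ref{lem:round} now provides $\sigma$ and $\Pi$ such that
\begin{equation}\label{eq:approx}
g=\sigma x-\Pi y\qquad\text{satisfies}\qquad\E_\nu|g|^2=o(B).
\end{equation}
We keep this $\sigma$ from now on.

\subsection{Almost all couplings agree}

For independent $z,z'\sim\nu$, with primes denoting evaluation at $z'$, put
\begin{equation}\label{eq:W}
W=\sigma\sigma'\,x\cdot x'-y\cdot y'=\sigma'\,g\cdot x'+(\Pi y)\cdot g' .
\end{equation}
We show that
\begin{equation}\label{eq:Wzero}
\nu^{\otimes2}(W\neq0)\longrightarrow0 .
\end{equation}

By (\ref{eq:approx}) and one more conditioning, we may assume that $g$ always has $o(B)$ non-zero entries. For each pair $(z,z')$, record $g$, $g'$, and the entries of $\Pi y$ and $\Pi y'$ on the union of the supports of $g$ and $g'$. There are $R=e^{o(B)}$ possible records. Each record determines
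\[
W=g\cdot\Pi y'+(\Pi y)\cdot g'+g\cdot g',
\]
and the pairs with a given record form a product set.

The product sets of mass below $1/(RB)$ have total mass at most $1/B$. On each of the others, $y$ and $y'$ are conditionally independent, with laws at most $e^{o(B)}P$ uniformly in the record. Eq.~(\ref{eq:rect}) gives
\[
\nu^{\otimes2}(y\cdot y'=0,\;W=0)\le(1+o(1))\,p\;\nu^{\otimes2}(W=0)+1/B .
\]
The left side is at least $\nu^{\otimes2}(y\cdot y'=0)-\nu^{\otimes2}(\Delta)$.

Apply Lemma~\ref{lem:profile} with both laws equal to the second marginal of $\nu$. By (R2) its covariance and its mean have bounded norm, so $\nu^{\otimes2}(y\cdot y'=0)=(1+o(1))p$. Since $\nu^{\otimes2}(\Delta)$ and $1/B$ are both $o(p)$, Eq.~(\ref{eq:Wzero}) follows.

\subsection{An exact symmetry}

The variable $W$ does not depend on $\Pi$, and (\ref{eq:W}) holds for every $\Pi$ with the corresponding $g$. With $c_0$ as in Lemma~\ref{lem:reg}(b), choose $\Pi$ afresh so as to minimize
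\[
\ell=\min\{u\ge0:\nu(|g|>u)\le c_0\}.
\]
Let $M>0$ and suppose that $|g|>M\ell$. With probability at least $c_0$ over $z'$, we have both $|g\cdot x'|\ge c_0|g|$ and $|g'|\le\ell$. In that case (\ref{eq:W}) shows that either $W\ne0$ or $|(\Pi y)\cdot g'|>c_0M|g'|$. By (R2) and Chebyshev's inequality applied to $y$,
\begin{equation}\label{eq:tight}
c_0\,\nu(|g|>M\ell)\le\nu^{\otimes2}(W\neq0)+(c_0M)^{-2}.
\end{equation}
If $\ell=0$, letting $M\to\infty$ gives $\nu(g\neq0)\to0$, which is the theorem.

Suppose instead that $\ell>0$ along a subsequence. Apply Lemma~\ref{lem:reg}(a) to each of the two terms in (\ref{eq:W}), on the event $\{W\neq0\}$. By (\ref{eq:Wzero}), for every fixed $M$,
\[
\E\big[W^2;\;|g|\le M\ell,\;|g'|\le M\ell\big]=o(\ell^2).
\]
This remains true if $M\to\infty$ slowly enough. For such $M$, let $\tilde\nu$ be $\nu$ conditioned on $|g|\le M\ell$. By (\ref{eq:tight}) that event has probability $1-o(1)$, so $\tilde\nu$ has regular marginals.

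Let $\tilde Q_\sigma$ be the quadratic form associated with $\tilde\nu$. For fixed $z'$, the first expression for $W$ shows that $\E_{z\sim\tilde\nu}W^2\ge\tilde Q_\sigma(x')$. Averaging over $z'$ and using Lemma~\ref{lem:reg}(a),
\[
\frac q2\tr\tilde Q_\sigma\le\E_{\tilde\nu^{\otimes2}}W^2=o(\ell^2).
\]
Lemma~\ref{lem:round} gives $\Pi'$ with $\E_{\tilde\nu}|\sigma x-\Pi'y|^2=o(\ell^2)$. Then $\nu(|\sigma x-\Pi'y|>\ell/2)\to0$, contradicting the minimality of $\ell$. This completes the proof of Theorem~\ref{thm:rigid}, and hence of Theorem~\ref{thm:main}.

\section{Summary and outlooks}\label{sec:summary}

Ref.~\cite{source} distinguished the dilution of patterns from the dilution of bonds. Theorem~\ref{thm:main} shows how far apart the two are. Bonds deleted independently at random carry no information about the patterns. The bonds removed by cancellation, at fixed $0<d<1$ and load $B\sim H^\gamma$ with $0<\gamma\le2/3$, encode all of them up to symmetry, although they are a vanishing fraction of the pairs.

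We have not located the threshold inside the window between $H^{2/3}(\ln H)^{1/3}$ and $B_*$. We conjecture that it is $B_*$. The loss occurs in Eq.~(\ref{eq:pin}). When $B$ is a small constant times $B_*$, pinning bounds the mutual information only by a small multiple of $p\ln B$, whereas our rigidity theorem needs $o(p)$.

Our estimator is an exhaustive search, and the largest load at which the patterns can be found in polynomial time is also open. So is the regime $d\to1$, where cancellations gradually give way to disjoint supports.

\appendix

\section{Estimates for single strings}\label{app:single}

\emph{Proof of Lemma~\ref{lem:single}.} Let $|x|^2\ge qB/2$ and $x'\sim P$. The local limit theorem gives $c\le\sqrt B\,P(x\cdot x'=0)\le C$. We first show that if $y\in\Omega$ has Hamming distance $r\ge1$ from $\{0,\pm x\}$, then
\begin{equation}\label{eq:cond}
P(y\cdot x'=0\mid x\cdot x'=0)\le\min\{1-c,\;C/\sqrt r\}.
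\end{equation}

For some $k\in\{0,\pm1\}$, the vector $w=y-kx$ vanishes on a subset $T$ of the support of $x$ with $|T|\ge qB/6$. This vector has at least $r$ non-zero entries, and $y\cdot x'=w\cdot x'$ when $x\cdot x'=0$.

Erd\H{o}s' bound \cite{erdos} says that a sum of $n$ non-zero numbers with independent fair signs vanishes with probability $O(n^{-1/2})$. Conditioning on the support of $x'$ therefore gives $P(w\cdot x'=0)\le C/\sqrt r$. Conditioning on all entries but one gives $P(w\cdot x'=0)\le\max(d,q/2)<1$. By Chebyshev's inequality there is then a constant $M$ such that the event
\[
\{w\cdot x'\neq0,\ |x_{T^c}\cdot x'|\le M\sqrt B\}
\]
has probability at least $c$. Given the entries of $x'$ outside $T$, the probability that $x\cdot x'=0$ is always at most $C/\sqrt B$, and on this event it is at least $c/\sqrt B$. Both bounds in (\ref{eq:cond}) follow.

Now take $n\ge20B/\ln B$ independent samples from $P(\cdot\mid x\cdot x'=0)$. There are $e^{O(\sqrt B\ln B)}$ strings $y$ with $1\le r\le\sqrt B$. By (\ref{eq:cond}) and Chernoff's bound, each is non-orthogonal to a fixed positive fraction of the samples, except with probability $e^{-cn}$. Each of the at most $3^B$ strings with $r>\sqrt B$ is orthogonal to half or more of the samples with probability at most
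\[
2^n(CB^{-1/4})^{n/2}\le B^{-n/9}\le e^{-2B}.
\]
So, except with probability $e^{-cB/\ln B}$, every $y\notin\{0,\pm x\}$ is non-orthogonal to at least $cn$ samples.

Except with probability $H^2e^{-cB}$, all strings have $|\xi_i|^2\ge qB/2$, and each $\xi_j$ with $j\neq i$ is at Hamming distance at least $cB$ from $\{0,\pm\xi_i\}$. Given such a $\xi_i$, the size of $N(i)$ is binomial with mean of order $H/\sqrt B$. Given such a pair, $|N(i)\cap N(j)|$ is binomial with mean at most $CH/B$, by (\ref{eq:cond}). Since $B^{5/4}\le H\le B^4$, Chernoff's bound proves (a) and shows that $|N(i)|\ge cH/\sqrt B$.

If $k_*=\lceil C_*B^{3/2}/\ln B\rceil$ with $C_*$ a large constant, Chernoff's bound also shows that $N(i)$ has at least $20B/\ln B$ elements $j\le k_*$. Given $\xi_i$ and $N(i)$, the strings $\xi_j$ with $j\in N(i)$ are independent samples from $P(\cdot\mid\xi_i\cdot x'=0)$. Apply the sampling estimate to all of them, and to those with $j\le k_*$. A union bound over $i$ proves (b). \qed

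\medskip
\emph{Proof of Eq.~(\ref{eq:sep}).} There is a string $\omega$ with at most two non-zero entries that is orthogonal to exactly one of $x$ and $y$. If the supports of $x$ and $y$ differ, take a coordinate vector. Otherwise choose $\mu,\mu'$ with $y_\mu=x_\mu\ne0$ and $y_{\mu'}=-x_{\mu'}\neq0$, and take $\omega=x_\mu\mathbf e_\mu-x_{\mu'}\mathbf e_{\mu'}$.

With probability at least $c$, the string $x'$ agrees with $\omega$ on the support of $\omega$. The other coordinates with $(x_\mu,y_\mu)\neq(0,0)$ fall into four classes, according to the value of this pair up to sign. Independently, each class contributes zero to both inner products with probability at least $c/\sqrt B$. Multiplying gives (\ref{eq:sep}). \qed

\section{Local limit estimates}\label{app:local}

\emph{Proof of Lemma~\ref{lem:reg}.} For $|w|=1$ we have $\E_P(w\cdot x)^2=q$ and $\E_P(w\cdot x)^4\le3$. Hence $\E_P\min\{(w\cdot x)^2,M\}\ge q-3/M$. By (R3) the same holds under $\rho$, up to an error $o(1)$ that is uniform in $w$. Together with (R2), this gives the first claim in (a) and the bound $\E_\rho((w\cdot x)^2-M)_+\le3/M+o(1)$, which implies the second. Statements (b) and (c) hold under $P$ by the Paley--Zygmund inequality and the central limit theorem, and (R3) transfers them to $\rho$. \qed

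\medskip
\emph{Proof of Lemma~\ref{lem:fourier}.} We may take $\theta>0$. Put $f=\rho/P$ and $f'=\rho'/P$. For a suitable function $\psi$ of modulus one, the quantity to be bounded is
\[
\E_{P\otimes P}\,f(x)f'(x')\psi(x')e^{i\theta x\cdot x'}.
\]

First let $\theta\le\pi/4$. We use Beckner's inequality \cite{beckner}. For $1<r\le2$ and a fair sign $\varepsilon$, the map $A_0+A_1\varepsilon\mapsto A_0+i\sqrt{r-1}\,A_1\varepsilon$ is a contraction from complex $L^r$ to $L^{r/(r-1)}$, and so are its tensor powers. Since $e^{i\theta\varepsilon\varepsilon'}=\cos\theta\,(1+i\varepsilon\varepsilon'\tan\theta)$, the choice $r=1/\cos^2\theta$ gives
\[
\big|\E\,F(\varepsilon)F'(\varepsilon')e^{i\theta\varepsilon\cdot\varepsilon'}\big|\le(\cos\theta)^n\|F\|_r\|F'\|_r
\]
for independent uniform $\varepsilon,\varepsilon'\in\{\pm1\}^n$ and complex functions $F,F'$.

Let $\mathcal F$ record the supports of $x$ and $x'$ and their signs outside the common support, whose size we call $n$. Conditionally on $\mathcal F$ the last inequality applies. Using $f,f'\le e^{\kappa B}$ and $1-1/r=\sin^2\theta$, it gives the bound
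\[
e^{-n\theta^2/2}\,e^{2\kappa B\theta^2}\,\big(\E[ff'\mid\mathcal F]\big)^{1/r}.
\]
The last factor has expectation at most one, by Jensen's inequality. The event $n<(1-\epsilon/2)q^2B$ has probability at most $e^{-c_\epsilon B}$, so it contributes at most $e^{(2\kappa-c_\epsilon)B}$. The claim follows for small $\kappa$.

Now let $\pi/4\le\theta\le\pi$. On $L^2$ of a single entry, the kernel $e^{i\theta uu'}$ has Hilbert--Schmidt norm one. Its minor on $u,u'\in\{0,1\}$ is $e^{i\theta}-1\neq0$, so its rank is at least two. Its operator norm is therefore less than one, and at most $e^{-c}$ by compactness. Taking tensor powers gives the bound $e^{-cB}\|f\|_2\|f'\|_2\le e^{(\kappa-c)B}$, which suffices for small $\kappa$. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:profile}.} Let $\Lambda$ bound the covariance, and for real $\lambda$ put
\[
\chi_\lambda(x')=\E_{x\sim\rho}\,e^{i\lambda(x-a)\cdot x'/\sqrt B}.
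\]
For independent $x,\tilde x\sim\rho$ we have $\E((x-a)\cdot(\tilde x-a))^2\le\Lambda^2B$ and $\E((x-a)\cdot a)^2\le\Lambda B$. Hence, in probability, $(x-a)\cdot(\tilde x-a)/B\to0$ and $|x-a|^2/B\to q-\tau$. The central limit theorem for $x'\sim P$ gives
\[
\E_P\chi_\lambda\to e^{-v\lambda^2/2},\qquad\E_P|\chi_\lambda|^2\to e^{-v\lambda^2}.
\]
Thus $\chi_\lambda\to e^{-v\lambda^2/2}$ in $L^2(P)$.

The function $\chi_\lambda$ is Lipschitz with constant $|\lambda|\sqrt{\Lambda/B}$. By Marton's inequality \cite{marton}, $\rho'$ and the product law $P$ can be coupled with expected Hamming distance at most $\sqrt{BD(\rho'\|P)/2}$, which is $o(B)$ by (R1). So the convergence also holds in $L^1(\rho')$.

Lemma~\ref{lem:fourier} gives $\E_{\rho'}|\chi_\lambda|\le e^{-q^2\lambda^2/4}+e^{-\kappa_0B}$ for $|\lambda|\le\pi\sqrt B$. In particular $v\ge q^2/2$. Finally,
\[
\sqrt B\,\rho(x\cdot x'=0)=\frac1{2\pi}\int_{-\pi\sqrt B}^{\pi\sqrt B}e^{i\lambda a\cdot x'/\sqrt B}\chi_\lambda(x')\,d\lambda .
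\]
The same bound controls the tails of this integral in $L^1(\rho')$. Dominated convergence on bounded intervals finishes the proof. \qed

\section{Tilting and rounding}\label{app:round}

Lemma~\ref{lem:tilt} is an elementary instance of the principle that a small loss of entropy buys a bounded covariance; see Eldan \cite{eldan}. Lemma~\ref{lem:round} is a ternary relative of the theorem of Friedgut, Kalai and Naor \cite{fkn}.

\medskip
\emph{Proof of Lemma~\ref{lem:tilt}.} Let $w\in\mathbb R^{2B}$ maximize $\ln\E_{\eta_0}e^{w\cdot z}-\Lambda|w|^2/2$, and let $\eta$ be proportional to $e^{w\cdot z}\eta_0$. The second-order condition bounds the covariance of $\eta$ by $\Lambda$. The first-order condition reads $w=\E_\eta z/\Lambda$. Hence $|w\cdot z|\le2B/\Lambda$ on $\Omega^2$, and $\eta\le e^{4B/\Lambda}\eta_0$. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:round}.} Write $\|\cdot\|$ for the norm of $L^2(\nu)$. Suppose that $\|\sigma x_\mu-w\cdot y\|\to0$ along some sequence of choices of $\sigma,\mu,w$ with $B\to\infty$. By Lemma~\ref{lem:reg}(a), $|w|\to1$. The distance of $w\cdot y$ from $\{0,\pm1\}$ tends to zero in probability under $\nu$, and by (R3) also under $P$. Therefore
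\[
\prod_{\mu'}\big(d+q\cos2\pi w_{\mu'}\big)=\E_P\cos(2\pi w\cdot y)\longrightarrow1 .
\]
Since $0<d<1$, we have $|d+q\cos2\pi u|\le\exp(-c\operatorname{dist}(u,\mathbb Z)^2)$. So $w$ is at distance $o(1)$ from an integer vector. That vector has norm one, and is thus of the form $\pm\mathbf e_{\mu'}$.

It follows that for every $\epsilon>0$ there is $\delta>0$ with the following property, for large $B$ and all $\sigma$. Whenever $Q_\sigma(\mathbf e_\mu)\le\delta$, we can write
\[
\sigma x_\mu=\pm y_{\mu'}+F,\qquad\|F\|\le\epsilon .
\]
The remainder $F$ is integer-valued, so $\nu(F\ne0)\le\epsilon^2$. If $\epsilon$ is a small enough constant, Lemma~\ref{lem:reg}(a) and the Cauchy--Schwarz inequality give
\[
|\E_\nu F\,(w\cdot y)|\le\tfrac12\|F\|\,\|w\cdot y\|\qquad\text{for all }w .
\]
Since $Q_\sigma(\mathbf e_\mu)$ is the squared distance of $F$ from the linear functions of $y$, we get $Q_\sigma(\mathbf e_\mu)\ge\frac34\|F\|^2$.

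For small $\epsilon$, distinct indices $\mu$ give distinct indices $\mu'$, because $\|x_{\mu_1}\pm x_{\mu_2}\|^2=2q+o(1)$ when $\mu_1\neq\mu_2$. Extend this signed matching arbitrarily to a signed permutation $\Pi$. Each remaining coordinate contributes at most $4\le4Q_\sigma(\mathbf e_\mu)/\delta$ to $\E_\nu|\sigma x-\Pi y|^2$. Summing over $\mu$ proves the lemma. \qed

\end{document}
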